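\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\uu}{\mathbf u}
\newcommand{\dd}{\mathbf d}
\newcommand{\bt}{\mathbf t}
\newcommand{\bs}{\mathbf s}
\newcommand{\W}{\mathbf W}
\newcommand{\HH}{\mathbf H}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\M}{\mathbf M}
\newcommand{\La}{\boldsymbol\Lambda}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
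\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Universal Convergence of Attentive Regularizers\\ Requires an Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solution-adaptive fixed-point iterations (SAFI) reconstruct an image through weighted $\ell_1$ problems whose masks a convolutional network computes from the previous solution.
Their convergence was left open, and Lipschitz constraints on the network were suggested as a way to obtain it.
We determine the mask generators for which the iterations, with a cap on the step length, approach the set of fixed points for every linear inverse problem.
They are exactly those that derive from a regularizer that is concave wherever the filter responses keep their signs.
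Every other generator oscillates forever, with or without the cap, on a Fourier-sampling problem and for an open set of data.
If there is no regularizer at all, four missing Fourier coefficients suffice, however small the Lipschitz constant and the regularization strength are.
In this case, and if the masks dampen filter responses, the computation of an approximate fixed point is also PPAD-hard, whereas polynomially many updates suffice when a regularizer exists.
Generic networks of the SAFI architecture have no regularizer.
\end{abstract}

\section{Introduction}
Many imaging tasks ask for an image $\x\in\R^N$ that explains data $\y\approx\HH\x$.
Variational methods answer with a minimizer of the energy
\begin{equation}\label{eq:energy}
f(\x)=\tfrac12\|\HH\x-\y\|_2^2+\lambda\Reg(\x).
\end{equation}
A learned regularizer $\Reg$ is attractive because it is \emph{universal}: it is trained once and then combined with any forward operator $\HH$ \cite{GNU24}.
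Its guarantees should therefore hold for every $\HH$, too.

Pourya, Neumayer, and Unser \cite{PNU24} replace \eqref{eq:energy} with the convex updates
\begin{equation}\label{eq:safi}
\x_{k+1}\in T(\x_k),\qquad T(\z)=\argmin_{\x\in\R^N}J(\x,\z),\qquad
J(\x,\z)=\tfrac12\|\HH\x-\y\|_2^2+\lambda\bigl\langle\La(\z),|\W\x|\bigr\rangle .
\end{equation}
Here, $\W$ is a bank of filters and the mask generator $\La$ adapts their weights to the current estimate.
They study two designs.
In majorization-minimization regularization (MMR), $\La$ is the derivative of a concave potential, so that the updates decrease an energy.
In solution-adaptive fixed-point iterations (SAFI), $\La$ is a free convolutional network.
SAFI reconstructs better, but its theory in \cite{PNU24} ends with the existence of a fixed point for invertible $\HH$.
That paper closes with two questions.
Do Lipschitz constraints on $\La$ lead to convergence?
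Which other constraints on the architecture lead to guarantees?

A signal with four samples shows what can go wrong.
Let $\W=\Id$ and $\Lambda_p(\x)=\phi(x_{p+1})$, with cyclic indices and a positive, strictly decreasing $\phi$.
Measure all Fourier coefficients of a constant signal $r>0$, except those at the frequencies $\pm1/4$.
The signals that fit the data are $(r+\alpha,r+\beta,r-\alpha,r-\beta)$.
In the limit $\lambda\to0$ and for $\alpha\beta\neq0$, the update reads $(\alpha,\beta)\mapsto r(\sign\beta,-\sign\alpha)$.
It runs around a square forever, no matter how flat $\phi$ is.
We show that such a rotation is hidden in \emph{every} convolutional model that has no energy.

\paragraph{Outline and Contribution}
We fix the setting in Section~\ref{sec:prelim} and associate with each generator the function
\begin{equation}\label{eq:R}
\Reg(\x)=\int_0^1\bigl\langle\La(t\x),|\W\x|\bigr\rangle\,\mathrm dt .
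\end{equation}
The generator is \emph{conservative} if $\nabla\Reg(\x)=\W^\top\diag(\sign\W\x)\La(\x)$ wherever no filter response vanishes.
Then, the fixed points of \eqref{eq:safi} are the critical points of \eqref{eq:energy}.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:convergence}.
The iterations, with a cap on the step length, approach the set of fixed points for all inverse problems if and only if $\La$ is conservative and $\Reg$ is concave on each region of constant $\sign\W\x$.
Sufficiency is Theorem~\ref{thm:descent}, which needs neither an invertible $\HH$ nor a coercive energy.
Necessity is Theorem~\ref{thm:trap}, which applies to the unmodified updates \eqref{eq:safi}.
It shows that every nonconservative generator fails on a single-coil magnetic-resonance-imaging (MRI) problem with at most four missing Fourier coefficients.
The failure persists for open sets of data and initializations, for all small $\lambda$, and under relaxation.
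It also occurs for an invertible convolution and the initialization that is used in \cite{PNU24}.

In Section~\ref{sec:complexity}, we ask whether another algorithm could find the fixed points.
Theorem~\ref{thm:hard} gives a dichotomy among the generators that dampen filter responses, which is the purpose of attention.
If the generator is conservative, polynomially many updates yield an approximate fixed point.
For each fixed generator that is not, the problem is PPAD-hard.

In Section~\ref{sec:arch}, we answer the two questions of \cite{PNU24}.
No Lipschitz constraint ensures universal convergence.
What is needed instead is that the generator be tied to the filters $\W$, as in MMR.
We conclude in Section~\ref{sec:conclusion}.

\paragraph{Relation to Previous Work}
Convergence proofs for solution-dependent weights are of two kinds.
The first assumes a concave potential \cite{CWB08,ODBP15,PNU24}.
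The second assumes that the feedback is weak in comparison with the strong convexity of the subproblem.
This is the approach for adaptive total variation in \cite{LLBS14}, for the quadratic successor of SAFI in \cite[Thm.~4.4]{DEAL}, and for image decomposition in \cite{LMWY26}.
Such conditions depend on the problem at hand.
Masks that depend on the data only are analyzed in \cite{NA24}.
To our knowledge, no necessary condition on the generator was available.

For regularization by denoising, Reehorst and Schniter \cite{RS19} observed that an asymmetric Jacobian rules out an energy.
Lemma~\ref{lem:poincare} is the analogous elementary fact for masks.
It does not exclude convergence, since many convergent iterations have no energy.
Our contribution is that this cannot happen universally for \eqref{eq:safi}.

The updates \eqref{eq:safi} are best responses, and the example above is the game of matching pennies.
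Conservative generators correspond to potential games \cite{MS96}.
For the related retraining dynamics of performative prediction, examples of nonconvergence \cite{PZMH20} and PPAD-hard instances \cite{ACPSY26} are known.
There, the feedback map is designed for the purpose.
Here, it is given, and only the measurements may be chosen.
Our tools include Bloch waves, exact penalization through Hoffman's bound \cite{Hof52}, and Rubinstein's hardness theorem \cite{Rub18}.
The damped updates resemble the generalized conditional-gradient method \cite{MF81}, with the difference that our nonsmooth term changes at every step.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Convolutional Models}
Fix $d,b\geq1$ and let $B=\{-b,\dots,b\}^d$.
We write $kB$ for $\{-kb,\dots,kb\}^d$ and measure distances between pixels in the maximum norm.
An \emph{image of size $n$} is a real function on $\Z^d$ with period $n$ in each coordinate.
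We identify it with a vector in $\R^N$, $N=n^d$, and always assume that $n>8b$.
A model consists of nonzero filters $w_c\in\R^B$ and functions $\ell_c\colon\R^B\to(0,1]$, $c=1,\dots,N_C$.
It acts on images of every size through
\[
(\W\x)_i=\langle\w_i,\x\rangle=\sum_{j\in B}w_c(j)\x(p+j),\qquad \Lambda_i(\x)=\ell_c\bigl((\x(p+j))_{j\in B}\bigr),\qquad i=(c,p).
\]
We make two standing assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item No filter is a multiple of a translate of another one.
\item There is $\kappa>0$ such that $|\log\ell_c(a)-\log\ell_c(a')|\leq\kappa\|a-a'\|_\infty$ for all $c$, $a$, and $a'$.
\end{enumerate}
The first is a normalization, as proportional channels can be merged.
It implies that no two rows $\w_i$ are parallel.
The second holds for every Lipschitz network followed by a sigmoid, and so for the SAFI generator.
It implies that $\ell_c$ is $\kappa$-Lipschitz.

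\paragraph{Updates and Gaps}
A problem $(\HH,\y,\lambda)$ is \emph{admissible} if $\lambda>0$ and $\ker\HH\cap\ker\W=\{\mathbf 0\}$.
Then, each $T(\z)$ is nonempty, compact, and convex.
The \emph{gap}
\[
\Delta(\z)=J(\z,\z)-\min_{\x}J(\x,\z)
\]
vanishes exactly at the fixed points $\z\in T(\z)$.
The \emph{capped iterations} are
\begin{equation}\label{eq:capped}
\x_{k+1}=\x_k+\theta_k(\hat\x_k-\x_k),\qquad\hat\x_k\in T(\x_k),\qquad\theta_k=\min\Bigl\{1,\frac1{2\kappa\|\hat\x_k-\x_k\|_\infty}\Bigr\}.
\end{equation}
They agree with \eqref{eq:safi} as long as no pixel moves by more than $1/(2\kappa)$.

\paragraph{Cells and Conservative Generators}
The \emph{walls} $\{\x:\langle\w_i,\x\rangle=0\}$ cut $\R^N$ into open convex cones, which we call \emph{cells}.
For a vector $\bs$ with entries in $\{-1,0,1\}$, we set
\[
\G_{\bs}(\x)=\W^\top\diag(\bs)\La(\x),\qquad\G(\x)=\G_{\sign\W\x}(\x).
\]
The generator is \emph{conservative} if, for every size, the function \eqref{eq:R} has the gradient $\G$ on each cell.
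It is \emph{cellwise concave} if, in addition, $\Reg$ is concave on each cell.

An image is \emph{regular} if each $\ell_c$ is differentiable at each of its patches, and if $\sum_{j\in S}w_c(j)\x(p+j)\neq0$ for all $c$, all $p$, and all nonempty subsets $S$ of the support of $w_c$.
By Rademacher's theorem, almost every image is regular.
At a regular image, $\G$ has a Jacobian $\A=\A(\x)$.
We also view it as an infinite periodic matrix $(A(p,p'))_{p,p'\in\Z^d}$.
Its entry $A(p,p')$ depends only on the values of $\x$ on $p+2B$, and it vanishes unless $p'\in p+2B$.
In particular, $\|\A\|_2\leq\rho_0$ for a constant $\rho_0>0$ that depends only on the model.

\begin{lemma}\label{lem:poincare}
The generator is conservative if and only if $\A(\x)$ is symmetric almost everywhere for every size.
In this case, $\Reg-\frac\rho2\|\cdot\|_2^2$ is concave on each cell if and only if $\A(\x)\preceq\rho\Id$ almost everywhere.
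If the generator is not conservative, then there is a regular image of every size at which $\A$ is not symmetric.
\end{lemma}
\begin{proof}
A Lipschitz field on an open convex set is a gradient if and only if its Jacobian is symmetric almost everywhere, as one sees by mollification.
The criterion for concavity follows in the same way.
A potential $\Phi$ of $\G$ on a cell extends continuously to the origin and satisfies $\Phi(\x)-\Phi(\mathbf 0)=\int_0^1\langle\G(t\x),\x\rangle\,\mathrm dt=\Reg(\x)$.
This proves the first two claims.
For $j\in2B$, the difference $A(0,j)-A(j,0)$ is a function of the values of $\x$ on $4B$.
If the generator is not conservative, one of these functions is nonzero on a set of positive measure.
The last claim follows from Fubini's theorem.
\end{proof}

For a conservative generator, the points $\x+t\dd$ lie in the closure of one cell for all small $t>0$.
Hence, $f$ and $J(\cdot,\x)$ have the same one-sided directional derivatives at $\x$.
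The fixed points of $T$ are therefore exactly the points where all these derivatives of $f$ are nonnegative, namely, its critical points.

\paragraph{Two Known Results}
Hoffman's bound \cite{Hof52} concerns a nonempty polyhedron given by linear equations and inequalities.
The distance of a point to it is at most a constant times the sum of the violations.
The constant does not depend on the right-hand sides.

Rubinstein \cite[Thm.~1]{Rub18} proved that, for some constant $\epsilon_0>0$, it is PPAD-hard to find an $\epsilon_0$-approximate Nash equilibrium of a polymatrix game of degree three with two actions per player.
We use this in the following form.
The input is a graph on $k$ nodes of maximal degree three, a rational matrix $\M$ with $M_{ij}=0$ unless $\{i,j\}$ is an edge, and a rational vector $\mathbf c$, all with entries in $[-3,3]$.
The task is to find $\bt\in[0,1]^k$ with
\begin{equation}\label{eq:nash}
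(\M\bt+\mathbf c)_i\,(t_i-\tau)\leq\epsilon_0\qquad\text{for all }i\text{ and all }\tau\in[0,1].
\end{equation}

\section{Convergence of Solution-Adaptive Iterations}\label{sec:convergence}
We first show that cellwise concavity is sufficient.
Then, we detect any violation of it with a special wave, which we turn into a problem on which the iterations fail.

\subsection{Descent for Conservative Generators}
A cellwise concave generator need not come with a majorization of $f$, because a step may cross walls.
Assumption (A2) controls the cost of these crossings.

\begin{lemma}\label{lem:descent}
Let $\La$ be conservative with $\A\preceq\rho\Id$ almost everywhere, where $\rho\geq0$.
Let $\hat\z\in T(\z)$, $\theta\in(0,1]$, and $\dd=\theta(\hat\z-\z)$.
If $2\kappa\|\dd\|_\infty\leq1$, then
\[
f(\z+\dd)\leq f(\z)-\frac\theta2\Delta(\z)+\frac{\lambda\rho}2\|\dd\|_2^2 .
\]
\end{lemma}
\begin{proof}
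Let $\z_t=\z+t\dd$ and $\varphi(t)=\langle\La(\z),|\W\z_t|\rangle$.
We claim that, for all $\z$ and $\dd$ with $2\kappa\|\dd\|_\infty\leq1$,
\begin{equation}\label{eq:half}
\Reg(\z_1)-\Reg(\z)\leq\tfrac12\bigl(\varphi(1)-\varphi(0)\bigr)+\tfrac12\varphi'(1^-)+\tfrac\rho2\|\dd\|_2^2 .
\end{equation}
First, let $\z$ and $\z_1$ lie in cells.
Let $I$ index the walls that the segment crosses, let $t_i\in(0,1)$ be the crossing times, and set $a_i=\Lambda_i(\z)|\langle\w_i,\dd\rangle|$.
Then,
\begin{equation}\label{eq:phi}
\varphi(1)-\varphi(0)=\varphi'(0)+\sum_{i\in I}2(1-t_i)a_i,\qquad\varphi'(1)=\varphi'(0)+\sum_{i\in I}2a_i .
\end{equation}
The derivative of $t\mapsto\Reg(\z_t)$ starts at $\varphi'(0)$ and grows at a rate of at most $\rho\|\dd\|_2^2$ between crossings.
The wall $i$ adds the jump $2\Lambda_i(\z_{t_i})|\langle\w_i,\dd\rangle|$, which is at most $2\mathrm e^{t_i/2}a_i$ by (A2).
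Since $(1-t)\mathrm e^{t/2}\leq1-t/2$ on $[0,1]$, integration gives
\[
\Reg(\z_1)-\Reg(\z)\leq\varphi'(0)+\sum_{i\in I}(2-t_i)a_i+\tfrac\rho2\|\dd\|_2^2 .
\]
By \eqref{eq:phi}, this is \eqref{eq:half}.
For general $\z$ and $\dd$, take $t<1$ so close to one that $\langle\w_i,\z_t\rangle=0$ only if $\langle\w_i,\dd\rangle=0$.
Both sides of \eqref{eq:half} are continuous at the pair $(\z,t\dd)$, so the inequality holds there.
The claim follows as $t\to1$.

The convex data term $E(t)=\frac12\|\HH\z_t-\y\|_2^2$ satisfies $E(1)-E(0)\leq\frac12(E(1)-E(0))+\frac12E'(1)$.
With $\psi(t)=J(\z_t,\z)$, we obtain
\[
f(\z_1)-f(\z)\leq\tfrac12\bigl(\psi(1)-\psi(0)\bigr)+\tfrac12\psi'(1^-)+\tfrac{\lambda\rho}2\|\dd\|_2^2 .
\]
The function $\psi$ is convex and minimal at $1/\theta\geq1$.
Hence, $\psi'(1^-)\leq0$ and $\psi(1)-\psi(0)\leq-\theta\Delta(\z)$.
\end{proof}

\begin{theorem}\label{thm:descent}
Let $\La$ be cellwise concave and let the problem be admissible.
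For every $\x_1$ and every choice of the minimizers, the sequence \eqref{eq:capped} is bounded, $f(\x_k)$ is nonincreasing, and $\sum_k\Delta(\x_k)<\infty$.
All accumulation points are fixed points of $T$.
\end{theorem}
\begin{proof}
We first bound $T(\z)$ independently of $\z$ with the usual argument for basic solutions.
Let $\x$ be an extreme point of $T(\z)$, and let $V$ be the intersection of the walls that contain $\x$, with $V=\R^N$ if there is none.
For $\uu\in V\cap\ker\HH$, the function $t\mapsto J(\x+t\uu,\z)$ is affine near zero and thus constant there.
As $\x$ is extreme, $\uu=\mathbf 0$.
Hence, $\HH$ is injective on $V$.
Since there are finitely many such subspaces and $J(\x,\z)\leq J(\mathbf 0,\z)$, we get $\|\x\|_2\leq C\|\HH\x\|_2\leq2C\|\y\|_2$ with $C=C(\HH,\W)$.

Consequently, all $T(\z)$ lie in one ball, $\Delta$ is continuous, the iterates are bounded, and $\inf_k\theta_k>0$.
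Lemma~\ref{lem:descent} with $\rho=0$ gives $f(\x_{k+1})\leq f(\x_k)-\theta_k\Delta(\x_k)/2$.
The claims follow because $f\geq0$.
\end{proof}

\subsection{Pinned Waves}
For $\omega\in(\R/\Z)^d$, let $e_\omega(p)=\mathrm e^{2\pi\ii\langle\omega,p\rangle}$.
For a finite set $\Omega$ of frequencies, let $\mathcal E(\Omega)$ be the complex span of the $e_\omega$, $\omega\in\Omega$.
We denote the first channel by $Dv(p)=\sum_jw_1(j)v(p+j)$.
Then, $De_\omega=\hat w(\omega)e_\omega$ with a nonzero trigonometric polynomial $\hat w$.

Let $\Omega$ consist of rational frequencies at which $\hat w\neq0$.
We call a nonzero $v\in\mathcal E(\Omega)$ \emph{pinned} if every $v'\in\mathcal E(\Omega)$ for which $Dv'$ vanishes at all zeros of $Dv$ is a multiple of $v$.
Later, $\Omega$ will determine the missing frequencies, and the $\ell_1$ penalty will enforce the zeros.

Given a regular image with Jacobian $\A$, we set
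\[
Q(v)=\mean(\bar v\cdot\A v)
\]
for periodic $v\colon\Z^d\to\mathbb C$, where the mean is taken over a common period.
The associated sesquilinear form is bounded by $\rho_0$ in the mean-square norm.

\begin{lemma}\label{lem:two}
If $\La$ is not conservative, then there are a regular image and a pinned $v\in\mathcal E(\Omega)$ with $|\Omega|\leq2$ and $\im Q(v)\neq0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poincare}, there is a regular image of odd size $L$ with $\mathbf C=\A-\A^\top\neq\mathbf 0$.
Set $\chi(\omega,\omega')=\mean(\bar e_\omega\cdot\mathbf Ce_{\omega'})$.
We have that $\chi(\omega',\omega)=-\overline{\chi(\omega,\omega')}$ and $2\ii\im Q(v)=\mean(\bar v\cdot\mathbf Cv)$.
Suppose that the claim is false.
Let $\omega$ be rational and such that $\hat w$ has no zero on $\omega+L^{-1}\Z^d$.
Such frequencies are dense.
Since $e_\omega$ is pinned, $\chi(\omega,\omega)=0$.

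Next, let $\omega'=\omega+l/L$ with $l\in\Z^d\setminus L\Z^d$.
For each $p\in\Z^d$, the wave
\[
v=\alpha e_\omega+\alpha'e_{\omega'},\qquad\alpha=\frac{e_\omega(-p)}{\hat w(\omega)},\qquad\alpha'=-\frac{e_{\omega'}(-p)}{\hat w(\omega')},
\]
is pinned by the zero of $Dv$ at $p$.
Hence, $\im(\bar\alpha\alpha'\chi(\omega,\omega'))=0$.
As $p$ varies, $\bar\alpha\alpha'$ runs through a nonzero multiple of a nontrivial group of roots of unity.
This group has odd order, so it spans $\mathbb C$ over $\R$.
Therefore, $\chi(\omega,\omega')=0$.

By density, the trigonometric polynomial
\[
\omega\mapsto\chi(\omega,\omega+l/L)=L^{-d}\sum_{j\in2B}e_{\omega+l/L}(j)\sum_{p\bmod L}C(p,p+j)\,e_{l/L}(p)
\]
vanishes identically for every $l\in\Z^d$.
Thus, each inner sum is zero, and Fourier inversion in $l$ gives the contradiction $\mathbf C=\mathbf 0$.
\end{proof}

\begin{lemma}\label{lem:many}
If $\La$ is conservative but not cellwise concave, then there are a regular image and a pinned wave $v$ with $Q(v)>0$.
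\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poincare}, there is a regular image of some size $L$ at which $\A$ is symmetric and has a positive eigenvalue.
We restrict a periodic eigenvector to a large cube.
The boundary terms are of lower order, so this gives a finitely supported $u$ with $\langle u,\A u\rangle>0$.
Let $P$ be a multiple of $L$ such that the translates of the support of $u$ by $P\Z^d$ are more than $4b$ apart.
Choose a rational $\xi$ such that $\hat w$ has no zero on $\Omega_1=\xi+P^{-1}\Z^d$, and set
\[
v_1=\sum_{k\in\Z^d}e_\xi(Pk)\,u(\cdot-Pk)\in\mathcal E(\Omega_1),\qquad g_1=Dv_1 .
\]
Then, $Q(v_1)=P^{-d}\langle u,\A u\rangle>0$, and $g_1(p_*)=0$ at some pixel $p_*$.
We now pin $v_1$ by adding a wave of small mean square.

For $m\geq2$, let $\mathcal F$ be the space of functions
\[
F(p,\alpha,\beta)=g(p)+e_\xi(p)\,\beta\,h(\alpha),\qquad p\in\Z^d,\quad\alpha,\beta\in\mathbb C,\quad|\alpha|=|\beta|=1,
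\]
where $g\in\mathcal E(\Omega_1)$ and $h$ is a polynomial of degree less than $m$.
Let $F_1$ be given by $g_1$ and $h_1(\alpha)=\|g_1\|_\infty(1+\alpha+\dots+\alpha^{m-1})/m$.
Suppose that $F\in\mathcal F$ vanishes at all zeros of $F_1$.
These include $(p_*,\alpha,\beta)$ for each root $\alpha$ of $h_1$ and each $\beta$.
Hence, $h$ vanishes at the $m-1$ roots of $h_1$, and $h=\gamma h_1$ for some $\gamma\in\mathbb C$.
On the unit circle, $|h_1|$ takes all values in $[0,\|g_1\|_\infty]$.
Thus, $F_1$ has a zero $(p,\alpha,\beta)$ for every $p$, which yields $g(p)=\gamma g_1(p)$.
We conclude that $F=\gamma F_1$.
In particular, $F_1$ has $\dim\mathcal F-1$ zeros whose evaluation functionals are linearly independent.

Let $N_1\neq N_2$ be large primes.
In each of these zeros, we replace $\alpha$ and $\beta$ with nearest roots of unity of order dividing $N_1$ and $N_2$, respectively.
The functionals remain independent.
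Their common kernel is spanned by some $F_2$, which we can scale so that $F_2\to F_1$ as $N_1,N_2\to\infty$.
Let $\mathbf e_1$ be the first unit vector.
The substitution $\alpha=e_{\mathbf e_1/N_1}(p)$, $\beta=e_{\mathbf e_1/N_2}(p)$ is an isomorphism from $\mathcal F$ onto $\mathcal E(\Omega)$, where
\[
\Omega=\Omega_1\cup\bigl\{\xi+(k/N_1+1/N_2)\mathbf e_1:0\leq k<m\bigr\}.
\]
Indeed, the new frequencies are distinct and lie outside of $\Omega_1$.
They tend to $\xi$, so $\hat w$ does not vanish at them.
Define $v\in\mathcal E(\Omega)$ by letting $Dv$ be the image of $F_2$.
The primes do not divide the common period of $\mathcal E(\Omega_1)$.
By the Chinese remainder theorem, each of our functionals is therefore the evaluation at some pixel.
Hence, $v$ is pinned.
Finally, Parseval's identity shows that $\mean|v-v_1|^2\to\|g_1\|_\infty^2/(m|\hat w(\xi)|^2)$.
Thus, $Q(v)>0$ if first $m$ and then $N_1,N_2$ are large.
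\end{proof}

\subsection{Traps}
Let $\theta_0\in(0,1]$.
A nonempty bounded open set $O\subset\R^N$ is a \emph{$\theta_0$-trap} if there is $c>0$ such that
\[
\x+\theta(\x'-\x)\in O\quad\text{and}\quad\|\x'-\x\|_2\geq c\qquad\text{for all }\x\in\overline O,\ \x'\in T(\x),\ \theta\in[\theta_0,1].
\]
We simply say \emph{trap} if $\theta_0=1$.
A sequence \eqref{eq:safi} that enters a trap stays in it.
Its steps do not tend to zero, and none of its accumulation points is a fixed point.

Let $K$ be the space of images whose spectrum lies in a given symmetric set of frequencies, and let $\mathbf P_K$ be the orthogonal projection onto it.
We call $\Id-\mathbf P_K$ a \emph{Fourier-sampling operator}.
It has the data term of single-coil MRI of real images with $\dim K$ missing coefficients.

\begin{theorem}\label{thm:trap}
Assume that $\La$ is not cellwise concave.
Then, there are arbitrarily large sizes $n$ with a space $K$ as above, whose dimension does not depend on $n$, an open set $O$ of $\ell_\infty$ diameter at most $1/(2\kappa)$, a nonempty open set $\mathcal U$ of images, and $\lambda_0,\mu_0>0$ such that the following holds for all $\uu\in\mathcal U$ and $\lambda\in(0,\lambda_0]$.
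\begin{enumerate}[i)]
\item The problem with $\HH=\Id-\mathbf P_K$ and $\y=\HH\uu$ is admissible, and $O$ is a trap for it.
\item The set $O$ is also a trap for the invertible convolution $\HH=\Id-(1-\sqrt{\mu_0\lambda})\mathbf P_K$ and $\y=\HH\uu$. It contains the minimizer of $\frac12\|\HH\x-\y\|_2^2+\lambda\|\W\x\|_1$, which is the initialization of \cite{PNU24}.
\end{enumerate}
If $\La$ is not conservative, then one can take $\dim K\leq4$ and obtain $\theta_0$-traps for any prescribed $\theta_0\in(0,1]$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:two} and \ref{lem:many}, there are a regular image $\x^0$ of size $L$ and a pinned $v\in\mathcal E(\Omega)$ with $Q=Q(v)\notin(-\infty,0]$.
Let $m=|\Omega|$.
In the nonconservative case, $m\leq2$ and $Q$ is not real.
If $Q$ is real, we set $\theta_0=1$.
After a translation of $\x^0$ and $v$ and a scaling of $v$, we have that $Dv(0)=-1$.
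We shall confine the minimizers to a small regular polygon, on which the update is close to a rotation by $\arg(-Q)$.

Choose $\epsilon\in(0,\pi/2)$ such that the arc $I=\arg(-Q)+[-2\epsilon,2\epsilon]$ contains no multiple of $2\pi$ and, if $Q$ is not real, no multiple of $\pi$.
Then, there is $\sigma\in(0,1]$ such that, for $z\neq0$, $|z'|\geq r>0$, and $\arg(z'/z)\in I$,
\begin{equation}\label{eq:angle}
|z'-z|\geq\sigma r\qquad\text{and}\qquad|z+\theta(z'-z)|\geq\theta_0\sigma r\quad\text{for all }\theta\in[\theta_0,1].
\end{equation}
This follows by considering the distance of $z'$ to the ray and to the line through $z$.
Fix an integer $q\geq\max\{3,\pi/\epsilon\}$, and set $\zeta=\mathrm e^{2\pi\ii/q}$ and $\eta=|Q|\sin(\epsilon)/3$.
The remaining parameters are chosen in the order $M$, $r$, $\delta$.

\emph{Step 1: The missing frequencies.}
Let $M$ be a large multiple of $L$ with $M\Omega=\{0\}$.
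Set $n=qM$ and $\xi=\mathbf e_1/n$.
For large $M$, $\hat w$ has no zero on $\Omega+\xi$.
We define $\tilde v\in\mathcal E(\Omega+\xi)$ by $D\tilde v=e_\xi Dv$.
As $M\to\infty$, the function $e_{-\xi}\tilde v$ tends to $v$ in $\mathcal E(\Omega)$.
Since $\A$ is banded, $Q(\tilde v)\to Q$, and we require that $|Q(\tilde v)-Q|\leq\eta$.

Every $u\in\mathcal E(\Omega+\xi)$ satisfies
\begin{equation}\label{eq:bloch}
u(p+Mk)=\zeta^{k_1}u(p),\qquad p,k\in\Z^d .
\end{equation}
Let $K=\{\re u:u\in\mathcal E(\Omega+\xi)\}$.
As $q\geq3$, the sets $\Omega+\xi$, $-(\Omega+\xi)$, and $M^{-1}\Z^d$ are disjoint.
Hence, $\dim K=2m$, and $K$ is orthogonal to all $M$-periodic images.
Moreover, $D$ is injective on $K$, which gives admissibility.

\emph{Step 2: The polygon.}
Since $v$ is pinned, there are zeros $p_1,\dots,p_{m-1}$ of $Dv$ that determine $v$ up to a factor.
Let $p_0=0$ and $\mathcal S=\{p_0,\dots,p_{m-1}\}+M\Z^d$.
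By the periodicity of $\mathcal E(\Omega)$, we can choose the $p_j$, independently of $M$, so that the points of $\mathcal S$ are more than $4b$ apart for all large $M$.

We change $\x^0$ on $\mathcal S+B$ to obtain an $M$-periodic image $\bar\x$ whose vanishing responses are exactly those with the indices $(1,p)$, $p\in\mathcal S$.
To see that this is possible, consider the linear space of $M$-periodic values on $\mathcal S+B$ for which these responses vanish.
Every other response is an affine function on this space, and it is not identically zero.
Indeed, if the support of its filter leaves $\mathcal S+B$, its value at the origin is nonzero because $\x^0$ is regular.
Otherwise, the support lies in one patch, and (A1) applies.
Hence, a generic small element of the space is suitable, and we may assume that $\|\bar\x\|_\infty\leq\|\x^0\|_\infty$.

Let $\mathbf h$ be $M$-periodic and supported on $B+M\Z^d$, with $D\mathbf h(0)=1$.
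Set $\x^r=\bar\x+r\mathbf h$.
The sign pattern $\bs=\sign\W\x^r$ is $M$-periodic, and it is the same for all small $r>0$.
Consider the polyhedron
\[
\mathcal P_r=\bigl\{\x\in\x^r+K:\ D\x(Mk)\geq0\ \text{ and }\ D\x(p_j+Mk)=0\ \text{ for all }k\in\Z^d,\ 1\leq j<m\bigr\}.
\]
For $\x=\x^r+\re u$, the equations and \eqref{eq:bloch} give $Du(p_j)=0$ for $j\geq1$.
The function $e_{-\xi}Du\in\mathcal E(\Omega)$ is then a multiple of $Dv$, so that $u=z\tilde v$ with $z\in\mathbb C$.
Therefore,
\[
\mathcal P_r=\{\x^r+\re(z\tilde v):z\in\Pi_r\},\qquad\Pi_r=\{z\in\mathbb C:\re(\zeta^kz)\leq r\text{ for all }k\}.
\]
The set $\Pi_r$ is a regular $q$-gon with inradius $r$.
For any image $\x$, we define $z(\x)\in\mathbb C$ by letting $\re(z(\x)\tilde v)$ be the orthogonal projection of $\x-\x^r$ onto $\{\re(z\tilde v):z\in\mathbb C\}$.

\emph{Step 3: Exact penalization.}
We first study the limiting update
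\[
T_0(\x)=\argmin_{\x'\in\x^r+K}\bigl\langle\La(\x),|\W\x'|\bigr\rangle .
\]
Its objective equals
\begin{equation}\label{eq:split}
\langle\G_{\bs}(\x),\x'\rangle+\sum_i\Lambda_i(\x)\bigl(|\langle\w_i,\x'\rangle|-s_i\langle\w_i,\x'\rangle\bigr).
\end{equation}
All terms of the sum are nonnegative.
They vanish on $\mathcal P_r$ for small $r$, as $\mathcal P_r$ shrinks to $\bar\x$.
By Hoffman's bound, the terms with the indices $(1,p)$, $p\in\mathcal S$, add up to at least $c_0\dist(\x',\mathcal P_r)$.
Here, $c_0>0$ is independent of $r$ and of $\x$ near $\bar\x$.
Since $\G_{\bs}(\bar\x)$ is $M$-periodic, $\mathbf P_K\G_{\bs}(\bar\x)=\mathbf 0$.
Thus, $\|\mathbf P_K\G_{\bs}(\x)\|_2<c_0$ on a neighborhood $V$ of $\bar\x$ that does not depend on $r$.
For $\x\in V$, the projection onto $\mathcal P_r$ strictly decreases \eqref{eq:split} at every $\x'\notin\mathcal P_r$.
Hence, $T_0(\x)$ consists of the points of $\mathcal P_r$ whose coordinate $z'$ solves
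\begin{equation}\label{eq:lp}
\min_{z'\in\Pi_r}\re\bigl(\overline{z'}\,g(\x)\bigr),\qquad g(\x)=2\mean\bigl(\overline{\tilde v}\cdot\G_{\bs}(\x)\bigr).
\end{equation}
If $g(\x)\neq0$, each solution lies on the boundary of $\Pi_r$ and makes an angle of at most $\pi/q\leq\epsilon$ with $-g(\x)$.

\emph{Step 4: The rotation.}
Let $\dd=\re(z\tilde v)$.
By periodicity, $g(\x^r)=0$.
At each pixel $p$ farther than $3b$ from $\mathcal S$, the images $\x^r$ and $\x^0$ agree on $p+2B$, so that
\[
\G_{\bs}(\x^r+\dd)(p)-\G_{\bs}(\x^r)(p)=(\A\dd)(p)+o(|z|).
\]
The remainder is uniform because $\x^0$ has finitely many different patches.
At the other pixels, the left-hand side and $(\A\dd)(p)$ are bounded by $C|z|$, with $C$ independent of $M$ and $r$.
These pixels form a fraction of at most $m(6b+1)^d/M^d$ of the image.
Further,
\[
2\mean(\overline{\tilde v}\cdot\A\dd)=z\,Q(\tilde v)+\bar z\mean(\overline{\tilde v}\cdot\A\overline{\tilde v})=z\,Q(\tilde v),
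\]
since the shift by $M\mathbf e_1$ multiplies $\overline{\tilde v}\cdot\A\overline{\tilde v}$ by $\zeta^{-2}\neq1$.
By taking first $M$ large and then $r$ small, we get $|g(\x)-Qz(\x)|\leq2\eta|z(\x)|$ on $\mathcal P_r$.
Now, set
\[
O=\bigl\{\x\in\R^N:\dist(\x,\mathcal P_r)<\delta,\ |z(\x)|>\theta_0\sigma r/2\bigr\}.
\]
For small $r$ and then small $\delta$, the set $\overline O$ lies in $V$ and has the required diameter.
By compactness, we can also arrange that $|g(\x)-Qz(\x)|\leq3\eta|z(\x)|$ on $\overline O$.
There, $g(\x)\neq0$, and the argument of $-g(\x)/z(\x)$ is within $\epsilon$ of $\arg(-Q)$.
By Step 3, each $\x'\in T_0(\x)$ lies in $\mathcal P_r$ and satisfies $|z(\x')|\geq r$ and $\arg(z(\x')/z(\x))\in I$.
From \eqref{eq:angle} and the convexity of $\mathcal P_r$, we get for all $\x\in\overline O$, $\x'\in T_0(\x)$, and $\theta\in[\theta_0,1]$ that
\begin{equation}\label{eq:open}
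\x+\theta(\x'-\x)\in O\qquad\text{and}\qquad|z(\x')-z(\x)|>\sigma r/2 .
\end{equation}

\emph{Step 5: Positive $\lambda$ and perturbed data.}
Fix $\uu^*\in\mathcal P_r$ with $z(\uu^*)$ on the boundary of $\Pi_r$, so that $\uu^*\in O$.
Let $\HH=\Id-(1-\sqrt{\mu\lambda})\mathbf P_K$ with $\mu\geq0$, and let $\y=\HH\uu$.
The update with the mask $\mathbf m$ minimizes
\begin{equation}\label{eq:pen}
\frac1{2\lambda}\|(\Id-\mathbf P_K)(\x'-\uu)\|_2^2+\frac\mu2\|\mathbf P_K(\x'-\uu)\|_2^2+\langle\mathbf m,|\W\x'|\rangle .
\end{equation}
Let $(\lambda,\mu,\uu,\mathbf m)\to(0,\mu^*,\uu^*,\mathbf m^*)$, where $\mathbf m^*$ has positive entries.
We compare the minimizers with the points $\x''+(\Id-\mathbf P_K)(\uu-\uu^*)$, $\x''\in\x^r+K$, at which the first term vanishes.
This shows that the minimal values stay bounded.
So do the minimizers, as $\W$ is injective on $K$.
The same comparison shows that their accumulation points solve
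\begin{equation}\label{eq:limit}
\min_{\x'\in\x^r+K}\ \frac{\mu^*}2\|\x'-\uu^*\|_2^2+\langle\mathbf m^*,|\W\x'|\rangle .
\end{equation}

We claim that \eqref{eq:open} holds with $T$ in place of $T_0$ for all $(\lambda,\mu,\uu)$ near $(0,0,\uu^*)$.
Otherwise, a sequence of counterexamples $(\x,\x',\theta)$ has an accumulation point with $\x\in\overline O$.
By \eqref{eq:limit}, this point satisfies $\x'\in T_0(\x)$.
This is a contradiction since both conditions in \eqref{eq:open} are open.
We thus obtain $\lambda_0$, $\mu_0$, and $\mathcal U$ such that $O$ is a $\theta_0$-trap for $\mu=0$ and for $\mu=\mu_0$.

Finally, let $\mathbf m^*=\mathbf 1$ and $\mu^*=\mu_0$.
The image $\W^\top\bs$ is $M$-periodic and thus orthogonal to $K$.
As in \eqref{eq:split}, every point of $\mathcal P_r$ then minimizes $\|\W\x'\|_1$ on $\x^r+K$.
Hence, $\uu^*\in O$ is the only solution of \eqref{eq:limit}.
After we shrink $\lambda_0$ and $\mathcal U$, the minimizer of \eqref{eq:pen} with $\mathbf m=\mathbf 1$ and $\mu=\mu_0$ lies in $O$.
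\end{proof}

\begin{remark}
The lower bound \eqref{eq:open} on the steps does not depend on $\lambda$.
Hence, the oscillation does not fade as the regularization is turned off.
\end{remark}

\subsection{Characterization of Universal Convergence}
\begin{theorem}\label{thm:main}
For a model that satisfies (A1) and (A2), the following statements are equivalent.
\begin{enumerate}[i)]
\item The generator is conservative, and its regularizer \eqref{eq:R} is concave on each cell.
\item For every admissible problem of every size, each sequence \eqref{eq:capped} is bounded and its distance to the set of fixed points tends to zero.
\item For every admissible Fourier-sampling problem of every size, each sequence \eqref{eq:capped} has a fixed point among its accumulation points.
\end{enumerate}
Moreover, i) is necessary for iii) to hold for the uncapped iterations \eqref{eq:safi}.
\end{theorem}
\begin{proof}
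By Theorem~\ref{thm:descent}, i) implies ii), which implies iii) because the set of fixed points is closed.
If i) fails, Theorem~\ref{thm:trap} provides a trap of $\ell_\infty$ diameter at most $1/(2\kappa)$.
Within it, \eqref{eq:capped} and \eqref{eq:safi} coincide, and iii) fails for both.
\end{proof}

\begin{remark}\label{rem:box}
The cap can be dropped under a Lipschitz constraint if the pixel range is bounded.
Suppose that the minimization in \eqref{eq:safi} and the initialization are restricted to $\mathcal X=[-a,a]^N$, and that $4\kappa a\leq1$.
Then, $\theta_k=1$ for all $k$.
Our proofs remain valid if each cell is intersected with the interior of $\mathcal X$.
In particular, the trap lies in this interior because $\|\bar\x\|_\infty\leq\|\x^0\|_\infty<a$.
With this reading of i), Theorem~\ref{thm:main} is an equivalence for the unmodified iterations.
\end{remark}

\section{Computational Complexity}\label{sec:complexity}
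Theorem~\ref{thm:trap} concerns one algorithm and its relaxations.
We now show that the difficulty lies in the fixed-point equation itself.
A generator is \emph{dampening} if $\G$ fails to be monotone on some cell.
This is a weak requirement.
It holds whenever the amplification of some image lowers its masks on average, in the sense that $\langle\La(t\x),|\W\x|\rangle<\langle\La(\x),|\W\x|\rangle$ for some $\x$ and $t>1$.
Indeed, we may then take $\x$ in a cell, where the inequality reads $\langle\G(t\x)-\G(\x),\x\rangle<0$.

We consider injective $\HH$ with smallest singular value $\sigma_{\min}>0$.
Fixed points then exist by the argument of \cite{PNU24}, which rests on Brouwer's theorem.

\begin{theorem}\label{thm:hard}
Fix a model that satisfies (A1) and (A2).
\begin{enumerate}[i)]
\item If $\La$ is conservative, then an image with $\Delta(\x)\leq\epsilon$ is reached by a number of relaxed updates that is polynomial in $\|\y\|_2$, $1/\sigma_{\min}$, $\lambda$, and $1/\epsilon$.
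\item If $\La$ is dampening and not conservative, then there is a constant $\epsilon>0$ for which it is PPAD-hard to find an image with $\Delta(\x)\leq\epsilon$, given rational $\HH$ and $\y$. This holds with $\lambda=1$, with $\sigma_{\min}$ bounded below by a constant, and with $\|\HH\|_2$ and $\|\y\|_2$ polynomial in $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), we may assume that $\y\neq\mathbf 0$.
All values of $T$ lie in the ball of radius $R=2\|\y\|_2/\sigma_{\min}$.
We start at $\mathbf 0$ and use the constant relaxation $\theta=\min\{1,1/(4\kappa R),\epsilon/(8\lambda\rho_0R^2)\}$.
By Lemma~\ref{lem:descent}, each update with $\Delta(\x_k)>\epsilon$ lowers $f$ by at least $\theta\epsilon/4$.
There are at most $2\|\y\|_2^2/(\theta\epsilon)$ such updates.

For ii), we reduce from \eqref{eq:nash}.
The generator will supply the antisymmetric part of $\M$ and a negative diagonal.
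The data term will supply the rest, and the walls will enforce that $\bt\in[0,1]^k$.
All constants below depend only on the model and on $\epsilon_0$.

\emph{Step 1: The image.}
There are a regular image $\x^0$ with Jacobian $\A^0$ and two pixels with $\chi=A^0(p,p')-A^0(p',p)\neq0$.
As the generator is dampening, there is also a regular image $\x^1$ at which the quadratic form of the Jacobian $\A^1$ takes a negative value.
By truncation as in Lemma~\ref{lem:many}, we find a finitely supported $u$ with $\langle u,\A^1u\rangle=-1$.
Fix a cube that contains $0$, $p$, $p'$, and the support of $u$, all farther than $2b$ from its complement.
We call its translates \emph{tiles}, and we write $\delta_p$ for the unit impulse at $p$.

Let $\beta,\gamma,\nu$ be positive integers and let $r\in(0,1)$ be rational.
We define an image $\x(\bt)$ that is affine in $\bt\in\R^k$.
It vanishes outside of the following disjoint tiles:
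\begin{itemize}
\item for each edge $\{i,j\}$ with $i<j$, one tile with $\x^0+r(\alpha_{ij}t_i\delta_p+t_j\delta_{p'})$, where $\alpha_{ij}=(M_{ij}-M_{ji})/\chi$;
\item for each node $i$, one tile with $\x^1+r\beta t_iu$;
\item for each node $i$, $\nu$ \emph{barrier tiles} with $(\gamma r/\nu)t_i\delta_0$ and $\nu$ barrier tiles with $(\gamma r/\nu)(t_i-1)\delta_0$.
\end{itemize}
This needs $N=O(k)$ pixels.
The vectors $\mathbf b_i=\partial\x/\partial t_i$ have disjoint supports, and their norms lie between two positive constants.
Every image has a unique representation $\x=\x(\bt)+\mathbf e$ with $\mathbf e$ orthogonal to all $\mathbf b_i$.

Consider the function $\tau\mapsto\langle\La(\x(\bt)),|\W(\x(\bt)+(\tau-t_i)\mathbf b_i)|\rangle$.
Up to a constant, the barrier tiles contribute
\begin{equation}\label{eq:barrier}
\gamma r\Bigl(a\bigl(\tfrac{\gamma r}\nu t_i\bigr)|\tau|+a\bigl(\tfrac{\gamma r}\nu(t_i-1)\bigr)|\tau-1|\Bigr),\qquad a(h)=\bigl\langle\La(h\delta_0),|\W\delta_0|\bigr\rangle,
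\end{equation}
where $a$ is positive and Lipschitz.
Since the masks are at most one, the edge and node tiles contribute a slope of modulus at most $C_1r$ for all $\bt$ and $\tau$.
If $\tau$ and all $t_j$ lie in $[-1,2]$ and $r$ is small, no response in these tiles changes its sign.
By differentiability at $\x^0$ and $\x^1$, their slope then is
\begin{equation}\label{eq:slope}
rg_i+r^2(\tilde\M\bt)_i+o(r^2),
\end{equation}
uniformly over all instances.
Here, $\mathbf g$ and $\tilde\M$ have bounded entries that do not depend on $r$, $\gamma$, or $\nu$.
For an edge with $i<j$, we have that $\tilde M_{ij}=\alpha_{ij}A^0(p,p')$ and $\tilde M_{ji}=\alpha_{ij}A^0(p',p)$.
The other off-diagonal entries vanish, and $\tilde M_{ii}+\beta^2$ is bounded independently of $\beta$.

\emph{Step 2: The measurements.}
By the choice of $\alpha_{ij}$, the matrix $\mathbf S=\M-\tilde\M$ is symmetric.
We fix $\beta$ so large that $s_i=S_{ii}-\sum_{j\neq i}|S_{ij}|\geq1$ for all instances.
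Then, $\mathbf S=\mathbf F^\top\mathbf F$, where $\mathbf F\bt$ has the entry $\sqrt{s_i}\,t_i$ for each node and the entry $\sqrt{|S_{ij}|}\,(t_i+\sign(S_{ij})t_j)$ for each edge.
Let $\y_0$ be supported on the node entries with $\mathbf F^\top\y_0=\mathbf g-r\mathbf c$.
As $\bt$ and $\mathbf e$ are affine in $\x$, we can define $\HH$ and $\y$ by
\[
\HH\x-\y=\bigl(r\mathbf F\bt-\y_0,\ \Gamma N\mathbf e\bigr),
\]
with a large integer constant $\Gamma$.
They obey the stated bounds.
The gradient of the data term with respect to $\bt$ is
\begin{equation}\label{eq:datagrad}
r^2(\mathbf S\bt+\mathbf c)-r\mathbf g .
\end{equation}
To obtain rational data, we round $\x^0$, $\x^1$, $u$, $\alpha_{ij}$, and the nonzero entries of $\mathbf F$ and $\y_0$ to the fixed accuracy $r^2$.
For bounded $\bt$, this changes \eqref{eq:slope} and \eqref{eq:datagrad} by $O(r^3)$.
For small $r$, it preserves the diagonal dominance of $\mathbf F^\top\mathbf F$ with margin $1/2$.
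The reduction thus stores finitely many rational constants and runs in polynomial time.

\emph{Step 3: Localization.}
Let $\x=\x(\bt)+\mathbf e$ satisfy $\Delta(\x)\leq\epsilon$, where $2\epsilon<r$.
The comparison with $\x(\bt)$ gives $\frac12\Gamma^2N^2\|\mathbf e\|_2^2\leq\epsilon+C\sqrt N\|\mathbf e\|_2$.
Hence, $\|\mathbf e\|_2$ is below any prescribed constant if $\Gamma$, which we choose last, is large.
For $|h|\leq1$, the increment $J(\x+h\mathbf b_i,\x)-J(\x,\x)$ involves a bounded number of responses, so it changes by $O(\|\mathbf e\|_2)$ if we drop $\mathbf e$.
With $\varphi_i(\tau)=J(\x(\bt)+(\tau-t_i)\mathbf b_i,\x(\bt))$, we get that
\begin{equation}\label{eq:almostmin}
\varphi_i(t_i)\leq\varphi_i(\tau)+2\epsilon\qquad\text{whenever }|\tau-t_i|\leq1 .
\end{equation}

Suppose that $|t_i|=\|\bt\|_\infty>C_2/r$ with $C_2\geq2$, and move $\tau$ by one unit from $t_i$ toward zero.
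Then, \eqref{eq:barrier} decreases.
By diagonal dominance, the rest of $\varphi_i$ decreases by at least $r^2|t_i|/2-Cr$, where $C$ is independent of $r$, $\gamma$, and $\nu$.
For a suitable $C_2$, this exceeds $r$ and contradicts \eqref{eq:almostmin}.
Thus, $\|\bt\|_\infty\leq C_2/r$.

For $|\tau|\leq C_2/r+1$, the slope of $\varphi_i$ without \eqref{eq:barrier} is now at most $C_3r$ in modulus, with $C_3$ again independent of $r$, $\gamma$, and $\nu$.
Fix $\gamma\geq(C_3+1)/a(0)$.
The arguments of $a$ in \eqref{eq:barrier} are at most $\gamma(C_2+1)/\nu$ in modulus, so both values exceed $a(0)/2$ for large $\nu$.
Then, $\varphi_i$ decreases at a rate of at least $r$ on the way from $t_i$ to its projection $\bar t_i$ onto $[0,1]$.
By \eqref{eq:almostmin}, we obtain $|t_i-\bar t_i|\leq2\epsilon/r$.

\emph{Step 4: The equilibrium.}
On $[0,1]$, the slope of \eqref{eq:barrier} is $O(\gamma^2r^2/\nu)$.
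We add \eqref{eq:slope} and \eqref{eq:datagrad} to it.
If $\nu$ is large, $r$ is small, and $\epsilon/r$ is small, this yields
\[
\bigl|r^{-2}\varphi_i'(\tau)-(\M\bar\bt+\mathbf c)_i-S_{ii}(\tau-\bar t_i)\bigr|\leq\epsilon_0/2,\qquad\tau\in(0,1).
\]
Fix a constant $\theta\in(0,1/2]$ with $2\theta S_{ii}\leq\epsilon_0$ for all instances.
If $\bar\bt$ violates \eqref{eq:nash} for some $i$ and $\tau$, then
\[
\varphi_i\bigl(\bar t_i+\theta(\tau-\bar t_i)\bigr)\leq\varphi_i(\bar t_i)-r^2\theta\epsilon_0/4\leq\varphi_i(t_i)-r^2\theta\epsilon_0/4 .
\]
For $\epsilon<\min\{r/4,r^2\theta\epsilon_0/8\}$, this contradicts \eqref{eq:almostmin}.
Hence, $\bar\bt$ solves \eqref{eq:nash}, and it is computable from $\x$ in polynomial time.
\end{proof}

\section{Consequences for the Architecture}\label{sec:arch}
\paragraph{Lipschitz Constraints}
For $\alpha\in(0,1]$, the generator $(1-\alpha)\mathbf 1+\alpha\La$ satisfies (A2) with the constant $\alpha\kappa$, and its Jacobian is $\alpha\A$.
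It is therefore conservative, cellwise concave, or dampening exactly when $\La$ is.
Hence, the failures in Theorems~\ref{thm:trap} and \ref{thm:hard} occur for generators that are arbitrarily close to the constant mask and have an arbitrarily small Lipschitz constant.

\paragraph{Untied Generators}
In SAFI, the filters $\W$ and the network $\La$ have separate parameters.
The next result shows that this is generically incompatible with an energy.

\begin{proposition}\label{prop:untied}
\begin{enumerate}[i)]
\item Let $\ell_c=\operatorname{sigmoid}\circ\,a_c$, where the $a_c$ are continuous and piecewise affine with finitely many pieces, as in \cite{PNU24}. Assume that some $a_c$ is not constant on any open set. Then, $\La$ is not conservative for Lebesgue-almost every choice of the filters.
\item If the $\ell_c$ are real-analytic and $\La$ is conservative, then each $\Lambda_i(\x)$ is a function of its own response $\langle\w_i,\x\rangle$ alone.
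\end{enumerate}
\end{proposition}
\begin{proof}
Consider a point that lies on the wall $i$ and on no other.
The sign patterns $\bs^+$ and $\bs^-$ of the two adjacent cells differ only in the entry $i$.
Where $\La$ is differentiable, the Jacobians of $\G_{\bs^+}$ and $\G_{\bs^-}$ differ by $2\w_i\nabla\Lambda_i^\top$.
This matrix is symmetric only if $\nabla\Lambda_i$ is a multiple of $\w_i$.

In i), the pieces of all $a_{c'}$ are bounded by finitely many hyperplanes, and $a_c$ has finitely many gradients, all of them nonzero.
For almost every choice of the filters, (A1) holds and $w_c$ is not a multiple of a translate of one of these normals or gradients.
The wall $i=(c,0)$ then contains a point as above near which $\La$ is smooth and $\nabla\Lambda_i$ is not a multiple of $\w_i$.
Hence, $\A$ is not symmetric on an open subset of one of the two cells.

In ii), both Jacobians are analytic on $\R^N$ and symmetric on a cell, and thus everywhere.
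Therefore, $\nabla\Lambda_i$ is a multiple of $\w_i$ on all of $\R^N$.
\end{proof}

By Theorem~\ref{thm:trap}, a generic SAFI network thus fails on some MRI problem with at most four missing coefficients.
So does every generator with analytic activations that satisfies (A2) and pays any attention to context.

\paragraph{Tied Generators}
Attention and convergence are compatible if the generator has its kinks on the walls.
Let $\Phi$ be the sum over all translates of a concave increasing function of finitely many neighboring magnitudes, for instance an input-concave network of any depth.
Suppose that $\La(\x)=\nabla\Phi(|\W\x|)$ has values in $(0,1]$ and satisfies (A2).
Then, $\Reg(\x)=\Phi(|\W\x|)-\Phi(\mathbf 0)$, and the generator is cellwise concave.
The MMR generator with $\inf\psi_c'>0$ is the case $\Phi(\mathbf a)=\sum_c\langle\mathbf 1,\boldsymbol\psi_c(\mathbf B_c\mathbf a_c)\rangle$.

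\section{Conclusion}\label{sec:conclusion}
We have characterized the convolutional mask generators for which the capped $\ell_1$ refinement approaches its fixed points on every linear inverse problem.
They must derive from the cellwise concave regularizer \eqref{eq:R}.
Without an energy, the iterations can be trapped by an almost fully sampled MRI problem.
If the generator is also dampening, no polynomial-time algorithm finds approximate fixed points unless all problems in PPAD can be solved in polynomial time.

These are worst-case statements, and they do not contradict the convergence observed in \cite{PNU24}.
Our traps may need large images and may have a small amplitude, and we have not estimated either for a trained network.
Our positive result gives convergence to the set of fixed points, not to a single one.
We do not know whether the cap can be removed for all cellwise concave generators outside of the setting of Remark~\ref{rem:box}.
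Finally, the proofs rely on the kink of the absolute value, so they do not cover the quadratic potentials of \cite{DEAL}.

\end{document}
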